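\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\title{On the Exponential Number of Densities Needed for the\\ Stable Recovery of Vector Fields under Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botvinick-Greenhouse and Yang showed that $2d+2$ generic densities determine a vector field in dimension $d$. The continuity equation preserves their embedding condition, so one such family, chosen in advance, stably recovers every time-dependent vector field. We determine how this count changes for the Fokker--Planck equation. Consider the flat torus of dimension $d\ge2$, with known diffusivity $\eps>0$ and noiseless observation throughout $[0,T]$. For large $A$, the least number of initial densities that stably recover every smooth time-dependent drift of speed at most $A$ is $\exp(\Theta(A^2T/\eps))$. The upper bound uses trigonometric densities and gives a Lipschitz estimate. The lower bound holds for arbitrary initial measures. It applies to H\"older estimates with any fixed exponent and any fixed number of derivatives of the data, even when the constant may depend on the drift. Its proof constructs a drift of bounded speed that makes exponentially many solutions proportional, to a prescribed order, at one point. If new populations can be released during the experiment, a number of densities linear in $T$ suffices.
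\end{abstract}

\section{Introduction}\label{sec:intro}

When individual particles cannot be tracked, their dynamics must be inferred from evolving densities. One evolving density leaves part of a time-dependent vector field undetermined, and a natural remedy is to observe several populations that obey the same dynamics. Their initial states have to be chosen before the dynamics are known. This paper asks how many populations are then required.

Botvinick-Greenhouse and Yang \cite[Theorem~3.1]{BY} gave an answer that depends only on the dimension $d$. If the quotient map
\begin{equation}\label{eq:quot}
x\longmapsto\Big(\frac{\rho_1(x)}{\rho_m(x)},\dots,\frac{\rho_{m-1}(x)}{\rho_m(x)}\Big)
\end{equation}
is an embedding, then the functions $\dv(\rho_jv)$ determine the vector field $v$. The set $\boldsymbol D$ of such tuples is open and dense when $m\ge2d+2$. The continuity equation only composes \eqref{eq:quot} with a diffeomorphism, so a family that starts in $\boldsymbol D$ stays there, whatever the speed of the flow or the length of the experiment.

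For equations with diffusion, \cite[Corollary~4.7]{BY} applies at any instant at which the densities lie in $\boldsymbol D$. The extension of the theory to evolving solutions is left open there. We study it for
\begin{equation}\label{eq:FP}
\partial_t\rho+\dv(\rho v)=\eps\Delta\rho\qquad\text{on }[0,T]\times\T^d,\quad d\ge2,
\end{equation}
where $\eps>0$ is known and the unknown smooth drift $v(t,x)$ satisfies $|v|\le A$.
\begin{enumerate}
\item[(Q1)] \textit{How many initial densities are needed for the solutions to remain in $\boldsymbol D$ for every such drift?}
\end{enumerate}
We show that the answer is exponential in $A^2T/\eps$. Membership in $\boldsymbol D$ is only a sufficient condition for recovery, so one may hope that a different argument, with a weaker error estimate, would need far fewer densities.
\begin{enumerate}
\item[(Q2)] \textit{Can the exponential count be avoided by accepting H\"older stability and using many derivatives of the data?}
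\end{enumerate}
It cannot. Given $n$ and any family of at most $\exp(c_nA^2T/\eps)$ initial measures, we construct, for large $A$, an admissible drift under which all derivatives of \eqref{eq:quot} of orders $1,\dots,n$ vanish at some point (Theorem~\ref{thm:lower}). Together with a matching upper bound (Theorem~\ref{thm:upper}), this answers both questions up to the constant in the exponent (Corollary~\ref{cor:law}).

The mechanism is easiest to see in the adjoint equation. A linear relation among the observed densities at a late time is an adjoint solution that is orthogonal to the initial family. A drift of speed $A$ can raise the frequency of an adjoint solution at an exponential rate of order $A^2/\eps$, and no faster. To exclude all unwanted relations, the family must cover all the frequencies that can be reached. For the lower bound we raise the frequencies of several adjoint solutions with one drift. We also show that any $m$ initial measures can first be brought to frequencies polynomial in $m$.

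Recent work on drift recovery with diffusion includes rank conditions \cite{NM} and generic identifiability of each fixed autonomous system \cite{YL}. These results do not count the densities needed for a whole class of drifts. The closest negative results we know concern elliptic equations with internal data. Capdeboscq \cite{Cap} and Alberti, Bal and Di~Cristo \cite{ABD} showed that, in dimension three, boundary data fixed in advance cannot guarantee nonvanishing Jacobians or gradients for all conductivities. Those results are qualitative. For a fixed coefficient, Alberti and Capdeboscq \cite{AC} reduce the number of measurements by Whitney projection, an idea we use in Proposition~\ref{prop:basic}(iii).

Several other ingredients have antecedents. The upper bound uses the Dirichlet quotient method from backward uniqueness \cite{BT}. Passing a single solution through ever higher modes is the idea behind examples such as Meshkov's \cite{Mes}. It was carried out for heat equations with bounded drift by Krymskii, Logunov and Pagano \cite{KLP} and by Rowan \cite{Row}. Our local control lemma combines the moment method \cite{FR} with a quadratic iteration on shrinking time intervals, as in \cite{ACU}. Simultaneous bilinear control of many solutions was obtained for Schr\"odinger equations in \cite{MN}.

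Section~\ref{sec:prelim} fixes notation and recalls standard tools. Section~\ref{sec:results} states the results, and Section~\ref{sec:app} draws consequences for the design of experiments. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function Spaces}

We give $\T^d=(\R/2\pi\mathbb Z)^d$ its normalized Lebesgue measure, assume $d\ge2$, and use the following notation.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$Q$&The cylinder $[0,T]\times\T^d$\\
$\mathcal V_A$&Smooth drifts $v:Q\to\R^d$ of speed $\sup|v|\le A$\\
$\rho_j^v$&Solution of \eqref{eq:FP} with drift $v$ and initial measure $\rho_j$\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$&Inner product and norm of $L^2$ on a torus\\
$\|f\|_\W$&Wiener norm $\sum_p|\hat f(p)|$, summed over components\\
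$\Lambda(f)$&Dirichlet quotient $\|\nabla f\|^2/\|f\|^2$\\ \hline
\end{tabular}
\end{center}
The Wiener norm satisfies
\begin{equation}\label{eq:wiener}
\|fg\|_\W\le\|f\|_\W\|g\|_\W,\qquad \|e^{s\Delta}f\|_\W\le\|f\|_\W,\qquad \|\nabla e^{s\Delta}f\|_\W\le Cs^{-1/2}\|f\|_\W,
\end{equation}
with $C$ independent of the side length of the torus.

\subsection{The Forward and Adjoint Equations}

Rescaling time replaces $(\eps,A,T)$ by $(1,A/\eps,\eps T)$ and preserves $A^2T/\eps$. In this subsection and in the proofs we therefore take $\eps=1$, except when discussing $\eps=0$. Let $S_{t,t'}$ be the solution operator of \eqref{eq:FP} from time $t'$ to time $t$. A solution that starts from a probability measure is smooth and positive for $t>0$.

Given $t_*$, set $b(s)=v(t_*-s)$. The adjoint equation and the duality relation are
\begin{equation}\label{eq:adj}
\partial_s\phi=\Delta\phi+b\cdot\nabla\phi,\qquad \frac{d}{ds}\big\langle\rho(t_*-s),\phi(s)\big\rangle=0 .
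\end{equation}
Constants solve the adjoint equation for every $b$. If $|b|\le A$, $\phi\ne0$ and $g=-\Delta\phi-\Lambda(\phi)\phi$, then
\begin{equation}\label{eq:dir}
\frac{d}{ds}\Lambda(\phi)=\frac{2\langle g,b\cdot\nabla\phi\rangle-2\|g\|^2}{\|\phi\|^2}\le\frac{A^2}{2}\Lambda(\phi).
\end{equation}
Since $\frac d{ds}\log\|\phi\|\ge-\Lambda-A\sqrt\Lambda$, a nonzero solution stays nonzero. In particular, the heat flow does not increase $\Lambda$, and $\|e^{s\Delta}f\|\ge e^{-s\Lambda(f)}\|f\|$.

\subsection{Standard Tools}

Besides the maximum principle and Schauder estimates \cite{LSU}, we use three classical facts.
\begin{enumerate}
\item[(T1)] Nash's inequality: if $E\ge1$ and $\Lambda(u)\le E$, then $\|u\|_{L^1}\ge cE^{-d/4}\|u\|$.
\item[(T2)] The parabolic Calder\'on--Zygmund estimate: if $\partial_tg-\Delta g=\dv F$ on $(0,s)\times\T^d$ with $s\le1$ and $g(0)=0$, then $\|\nabla g\|_{L^q}\le C_q\|F\|_{L^q}$ for $1<q<\infty$.
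\item[(T3)] Since $d\ge2$, any finite list of distinct points of $\T^d$ can be sent to any other such list of the same length by a diffeomorphism smoothly isotopic to the identity \cite{MV}.
\end{enumerate}

\section{Main Results}\label{sec:results}

Fix an integer $r\ge2$ and an exponent $\theta\in(0,1]$. We consider two properties that a family of initial probability measures $\rho_1,\dots,\rho_m$ may have at a smooth drift $v$.
\begin{enumerate}
\item[(E)] The $\rho_j$ are smooth positive densities, and $(\rho_1^v(t),\dots,\rho_m^v(t))\in\boldsymbol D$ for all $t\in[0,T]$.
\item[(S)] There is a constant $C_v$ such that, for all smooth $w$ in some $C^r$ neighborhood of $v$,
\[
\|w-v\|_{L^1(Q)}\le C_v\Big(\sum_{j=1}^m\|\rho_j^w-\rho_j^v\|_{C^r((0,T]\times\T^d)}\Big)^{\theta}.
\]
\end{enumerate}
Property (S) is deliberately weak. The error is measured in $L^1$, the data are known at all times with $r$ derivatives, and the constant and the neighborhood may depend on $v$ and on the family.

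Let $m_E$ and $m_{r,\theta}$ be the least sizes of a family that satisfies (E), respectively (S), at \emph{every} $v\in\mathcal V_A$. The first statement records what follows from the method of \cite{BY} and from Whitney projection.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}
\item[(i)] If \textup{(E)} holds at $v$, then
\begin{equation}\label{eq:lip}
\|w-v\|_{L^\infty(Q)}\le C_v\sum_{j=1}^m\|\rho_j^w-\rho_j^v\|_{C^2(Q)}\qquad\text{whenever }\|w-v\|_{C^1}\le1 .
\end{equation}
In particular, $m_{r,\theta}\le m_E$.
\item[(ii)] If $\eps=0$, then $m_E\le2d+2$ for all $A$ and $T$.
\item[(iii)] If $\eps>0$, then for each smooth $v$ there are $2d+2$ densities, depending on $v$, for which \eqref{eq:lip} holds.
\end{enumerate}
\end{proposition}

Thus $2d+2$ densities suffice if there is no diffusion, or if they may depend on the drift. We now turn to the remaining case.

\paragraph{The Lower Bound.} Our main theorem places no restriction on the initial measures. They may be random, highly oscillatory, or point masses.

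\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is $c=c(d,n)>0$, and for every $\tau>0$ there is $A_0=A_0(d,n,\tau)$, with the following property. Suppose that
\[
A/\eps\ge A_0,\qquad \eps T\ge\tau,\qquad m\le\exp(cA^2T/\eps).
\]
For any probability measures $\rho_1,\dots,\rho_m$ on $\T^d$, there are a time $t_*\in(0,T)$ and a drift $v\in\mathcal V_A$, vanishing for $t$ near $t_*$, such that
\[
\partial_x^\alpha\big(\rho_j^v/\rho_m^v\big)(t_*,0)=0\qquad\text{for }1\le j\le m\text{ and }1\le|\alpha|\le n .
\]
\end{theorem}

\paragraph{The Upper Bound.} Trigonometric densities show that the exponent has the right order.

\begin{theorem}\label{thm:upper}
There is $C=C(d)$ such that, whenever $A\ge\eps>0$ and $T>0$,
\[
m_E\le C\,(A/\eps)^{C}\exp\Big(\frac{d\,A^2T}{4\eps}\Big).
\]
\end{theorem}

\paragraph{The Exponential Law.} Combining the two theorems answers (Q1) and (Q2).

\begin{corollary}\label{cor:law}
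There are $c=c(d,r,\theta)>0$ and, for each $\tau>0$, a constant $A_0=A_0(d,r,\theta,\tau)$ such that
\[
\exp(cA^2T/\eps)\le m_{r,\theta}\le m_E\le\exp(d\,A^2T/\eps)
\]
whenever $A/\eps\ge A_0$ and $\eps T\ge\tau$.
\end{corollary}

\section{Application to Learning from Distributions}\label{sec:app}

\subsection{PDE Inverse Problems}

Corollary~\ref{cor:law} limits how long a given set of populations can be relied on. Theorem~\ref{thm:upper} also suggests a way around this limit.

\begin{corollary}[Observation time and repeated release]\label{cor:time}
Let $c$ and $A_0$ be as in Corollary~\ref{cor:law} with $\tau=1$, and let $A/\eps\ge\max\{A_0,1\}$.
\begin{enumerate}
\item[(i)] If $m$ initial measures satisfy \textup{(S)} at every $v\in\mathcal V_A$, then
\[
T\le\max\Big\{\frac1\eps,\ \frac{\eps\log m}{cA^2}\Big\}.
\]
\item[(ii)] If populations may be released at prescribed times in $[0,T)$, then $C(A/\eps)^C\lceil A^2T/\eps\rceil$ populations give the estimate \eqref{eq:lip} at every $v\in\mathcal V_A$. Here each data norm is taken from the time of release onward.
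\end{enumerate}
\end{corollary}

Adding populations at the start therefore extends the guaranteed observation time only logarithmically. Releasing them in batches extends it linearly.

\subsection{Generative Models}

It is proposed in \cite[Section~4.3]{BY} that a generative model be constrained through its action on several reference distributions. For deterministic flows on $\T^d$, Proposition~\ref{prop:basic} shows that the density paths of $2d+2$ references determine the time-dependent vector field stably.

For a stochastic model $dX_t=v(t,X_t)\,dt+\sqrt{2\eps}\,dB_t$, the count has a probabilistic reading. By Girsanov's theorem, $H=A^2T/(4\eps)$ is the largest relative entropy, over $v\in\mathcal V_A$, of the path law with respect to the driftless one. A stability guarantee for the whole class thus takes $e^{\Theta(H)}$ references.

\section{Proof of Results}\label{sec:proofs}

\subsection{Proof of the Lower Bound}

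Fix $n$ and let $N=\binom{n+d}{d}$. Constants in this subsection depend only on $d$ and $N$, unless indicated otherwise. They never depend on $m$. For integers $k\ge1$ and $i\in\{1,2\}$, let
\[
Z^i_k=\spn\{\sin(lkx_i):1\le l\le N\}.
\]
A \emph{control} is a smooth drift on a compact time interval that vanishes near both endpoints. Controls can be concatenated. We fix a smooth $\chi:\R\to[0,1]$, supported in $[1/8,7/8]$, with $\int\chi=1/2$.

The drift is built from both ends. Lemmas~\ref{lem:pulse}--\ref{lem:orth} work forward and make the family orthogonal to $Z^i_K$, with $K$ polynomial in $m$. Lemmas~\ref{lem:local}--\ref{lem:start} work backward and carry the derivatives of a point mass to $Z^i_K$, modulo constants.

\begin{lemma}\label{lem:pulse}
On a flat torus of any dimension, let $f$ be smooth with $\|f\|=1$ and $\Lambda(f)\le E$. Let $\psi$ have $\|\psi\|\le1$ and Fourier support in $|p|^2\le E$. Let $X$ be a smooth vector field with $|X|\le L\le\sqrt E$, and let $0<\nu\le1/E$. The solution $f(t)$ of \eqref{eq:FP} with drift $\chi(t/\nu)X$ satisfies $\|f(\nu)\|\le2$ and
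\[
\Big|\langle f(\nu),\psi\rangle-\langle f,e^{\nu\Delta}\psi\rangle-\frac\nu2\langle f,X\cdot\nabla\psi\rangle\Big|\le3LE\nu^{3/2}.
\]
\end{lemma}

\begin{proof}
The energy estimate gives $\|f(t)\|\le e^{L^2t/4}\le2$ for $t\le\nu$. Since $\|e^{t\Delta}\dv F\|\le t^{-1/2}\|F\|$, Duhamel's formula gives
\[
\|f(t)-f\|\le\sqrt{tE}+4L\sqrt t\le5\sqrt{\nu E}.
\]
Put $\psi(t)=e^{(\nu-t)\Delta}\psi$. Then $\|\nabla\psi(t)\|\le\sqrt E$, $\|\nabla\psi(t)-\nabla\psi\|\le\nu E^{3/2}$, and
\[
\frac d{dt}\langle f(t),\psi(t)\rangle=\chi(t/\nu)\,\langle f(t),X\cdot\nabla\psi(t)\rangle .
\]
The last inner product differs from $\langle f,X\cdot\nabla\psi\rangle$ by at most $6LE\sqrt\nu$. Integrating over $[0,\nu]$ proves the claim.
\end{proof}

The next lemma removes any advantage of highly oscillatory or concentrated initial data.

\begin{lemma}\label{lem:lower}
Let $V\subset C^\infty(\T^d)$ have dimension $m\ge1$, and let $0<\tau\le1$. There is a control of duration $\tau$ and speed at most $1$ such that $\Lambda(f)\le Cm^8\tau^{-2}$ for all nonzero $f\in S_{\tau,0}V$.
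\end{lemma}

\begin{proof}
Take an orthonormal basis $f_1,\dots,f_m$ of $V$, and set
\[
E=E(V)=\sum_j\|\nabla f_j\|^2,\qquad \Omega(x^1,\dots,x^m)=(m!)^{-1/2}\det\big(f_i(x^j)\big).
\]
Then $\Lambda\le E$ on $V\setminus\{0\}$, while $\|\Omega\|=1$ and $\Lambda(\Omega)=E$ on $(\T^d)^m$. If the $f_j$ evolve by \eqref{eq:FP}, then $\Omega$ evolves by the same equation with drift $(v(t,x^1),\dots,v(t,x^m))$. As long as $\Omega(t)\ne0$, the space $S_{t,0}V$ has dimension $m$ and $E(S_{t,0}V)=\Lambda(\Omega(t))$.

We claim that if $E\ge C_0m^8$, with $C_0$ large, then a control of speed at most $1$ and duration at most $2E^{-1/2}$ lowers $E$ to at most $(1-\frac1{16m})E$.

\emph{Step 1: a test function of lower frequency.} Write $x'=(x^1,\dots,x^{m-1})$, $y=x^m$ and $\Omega=\sum_j\Omega_j(x')f_j(y)$. Let $\Pi$ project onto the frequencies $|p'|^2\le(1-\frac1{2m})E$ in $x'$. By antisymmetry, $\|\nabla_{x'}\Omega\|^2=(1-\frac1m)E$. Markov's inequality gives
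\[
\sum_j\|\Pi\Omega_j\|^2=\|\Pi\Omega\|^2\ge1-\frac{1-1/m}{1-1/(2m)}\ge\frac1{2m}.
\]
Choose $j$ with $\|\Pi\Omega_j\|\ge1/(2m)$, and put $\Xi=\Pi\Omega_j/\|\Pi\Omega_j\|$. Then $u(y)=\int\Omega(x',y)\Xi(x')\,dx'$ belongs to $V$, and $\|u\|\ge\langle u,f_j\rangle\ge1/(2m)$.

Choose $g\in\spn\{\cos ly_1:1\le l\le m+1\}$ with $\|g\|=1$ and $g\perp V$. Since $(m+1)^2\le E/(4m)$, the unit vector $\psi=\Xi(x')g(y)$ has Fourier support in $|p|^2\le E_1:=(1-\frac1{4m})E$. For a vector field $X$ on $\T^d$, write $\mathbf X=(X(x^1),\dots,X(x^m))$. Then
\begin{equation}\label{eq:coupling}
\langle\Omega,\mathbf X\cdot\nabla\psi\rangle=\int u\,X\cdot\nabla g\,dy,
\end{equation}
because $g\perp V$ removes every term in which $\Xi$ is differentiated.

\emph{Step 2: a lower bound for \eqref{eq:coupling}.} We have $|\partial_1g|=|P(e^{\ii y_1})|$ for a polynomial $P$ of degree at most $2m+2$, and $|P(z_*)|\ge1$ at some point $z_*$ of the unit circle. Let $0<\delta\le1$. If $|z|=1$ and $z$ is at distance at least $\delta$ from every root $z_l$, then $|z_*-z_l|\le(3/\delta)|z-z_l|$ for all $l$. Hence $|\partial_1g|\ge(\delta/3)^{2m+2}$ outside a set of measure at most $Cm\delta$. By (T1) and Cauchy--Schwarz,
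\[
\|u\,\partial_1g\|_{L^1}\ge(\delta/3)^{2m+2}\big(cE^{-d/4}-\sqrt{Cm\delta}\,\big)\|u\| .
\]
Take $\delta$ to be a small multiple of $E^{-d/2}/m$. Approximating the sign of $u\,\partial_1g$ and scaling down, we find a smooth $X$ with $|X|\le1$ for which \eqref{eq:coupling} equals $\mu:=E^{-C_1m}$. Here $C_1$ depends only on $d$.

\emph{Step 3: a pulse, followed by free diffusion.} Apply Lemma~\ref{lem:pulse} to $\Omega$ and $\psi$, with the fields $\pm\mathbf X$, $L=\sqrt m$ and $\nu=\mu^2/(144mE^2)$. The error is at most $\nu\mu/4$. The term $\langle\Omega,e^{\nu\Delta}\psi\rangle$ is the same for both signs, so one sign gives
\[
|\langle\Omega(\nu),\psi\rangle|\ge\gamma:=\nu\mu/4\ge E^{-Cm}.
\]
The part of $\Omega(\nu)$ with $|p|^2\le E_1$ therefore has norm at least $\gamma$, while $\|\Omega(\nu)\|\le2$. Now use zero drift for time $\sigma=E^{-1/2}$. With $E_2=(1-\frac1{8m})E$,
\[
\Lambda\big(e^{\sigma\Delta}\Omega(\nu)\big)\le E_2+\frac{4\sup_{\lambda\ge E_2}(\lambda-E_2)e^{-2\sigma\lambda}}{\gamma^2e^{-2\sigma E_1}}\le E_2+2\sqrt E\,\gamma^{-2}e^{-\sqrt E/(4m)} .
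\]
Since $\log E\le4E^{1/4}$ and $E^{1/4}\ge C_0^{1/4}m^2$, the last term is at most $1\le E/(16m)$ for large $C_0$. This proves the claim.

Repeat this procedure while $E>E_*:=C_0m^8\tau^{-2}$. It stops after finitely many rounds, and their total duration is at most
\[
2E_*^{-1/2}\sum_{j\ge0}\Big(1-\frac1{16m}\Big)^{j/2}\le64\,mE_*^{-1/2}\le\tau .
\]
Use zero drift for the remaining time, which does not increase $E$.
\end{proof}

A space of low frequency is nearly orthogonal to $Z_K^i$. One more pulse makes it exactly orthogonal.

\begin{lemma}\label{lem:orth}
There is a constant $K_1$ with the following property. Let $E\ge1$, and let $V\subset C^\infty(\T^d)$ be finite-dimensional with $\Lambda\le E$ on $V\setminus\{0\}$. For every integer $K\ge\max\{E,K_1\}$ and $i\in\{1,2\}$, a control of speed at most $1$ and duration at most $2/E$ carries $V$, under \eqref{eq:FP}, to a space orthogonal to $Z^i_K$.
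\end{lemma}

\begin{proof}
We may take $i=1$. Write $\psi_l=\sin(lKx_1)$. First use zero drift for time $1/E$, and let $V'=e^{\Delta/E}V$. Each unit vector $f\in V'$ equals $e^{\Delta/E}f_0$ with $\|f_0\|\le e$, so
\[
\Lambda(f)\le E,\qquad\|f\|_{L^\infty}\le CE^{d/4},\qquad|\langle f,\psi_l\rangle|\le e^{1-K^2/E}\le e^{1-K}.
\]
Let $\mathcal B$ be the set of $g=(g_1,\dots,g_N)\in(V')^N$ with $\max_l\|g_l\|\le R:=cE^{-d/4}$. For small $c$ and $g\in\mathcal B$, the field
\[
X_g=\sum_{j=1}^Ng_j(x)\cos(jKx_1)\,\mathbf e_1
\]
satisfies $|X_g|\le1$. Let $\nu=K^{-d-4}$, and let $S^g$ be the solution operator on $[0,\nu]$ for the drift $\chi(t/\nu)X_g$. Define a continuous map $F:\mathcal B\to(V')^N$ by
\[
\langle F(g)_l,f\rangle=\frac4{\nu lK}\langle S^gf,\psi_l\rangle,\qquad f\in V'.
\]
Let $f\in V'$ be a unit vector. For an integer $h\ne0$, integration by parts gives $|\int fg_j\cos(hKx_1)|\le2R\sqrt E/K$. Therefore
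\[
\langle f,X_g\cdot\nabla\psi_l\rangle=lK\big(\tfrac12\langle f,g_l\rangle+O(RK^{-1/2})\big).
\]
Lemma~\ref{lem:pulse}, with $L=1$ and $N^2K^2$ in place of $E$, now yields
\[
|\langle F(g)_l-g_l,f\rangle|\le C\big(RK^{-1/2}+K^{d+3}e^{-K}+K^{-1-d/2}\big).
\]
Since $R\ge cK^{-d/4}$, the right side is at most $R$ when $K_1$ is large. Thus $g\mapsto g-F(g)$ maps $\mathcal B$ into itself. By Brouwer's theorem $F(g)=0$ for some $g$, which is the required orthogonality.
\end{proof}

We turn to the adjoint equation. The next lemma controls $N$ solutions with one drift, with constants that do not depend on the frequency.

\begin{lemma}\label{lem:local}
There is $\eta_*>0$ with the following property. Let $k\le k'\le2k$ be positive integers, let $\alpha_l^2+\beta_l^2=1$ for $1\le l\le N$, and put
\[
\bar\phi_l(s)=e^{s\Delta}\big(\alpha_l\sin(lkx_1)+\beta_l\sin(lk'x_2)\big).
\]
Let $\phi_1(0),\dots,\phi_N(0)$ be smooth, with $\eta:=\|\phi(0)-\bar\phi(0)\|_\W\le\eta_*$. Then there is a control $b$ of duration $k^{-2}$ and speed at most $Ck\eta$ for which the solutions of \eqref{eq:adj} satisfy $\phi_l(k^{-2})=\bar\phi_l(k^{-2})$ for all $l$.
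\end{lemma}

\begin{proof}
Use the variables $kx$ and $k^2s$. The drift is divided by $k$, the Wiener norm is unchanged, and the frequencies lie in $k^{-1}\mathbb Z^d$. The reference frequencies become $l\mathbf e_1$ and $l\kappa\mathbf e_2$, where $\kappa=k'/k\in[1,2]$.

\emph{Step 1: the linearized problem.} Consider a subinterval of $[0,1]$ of length $\tau$, and translate it to $[0,\tau]$. We still write $\alpha_l,\beta_l$ for the coefficients at its start, so that $c\le\max\{|\alpha_l|,|\beta_l|\}\le1$. Given $z(0)$, we construct $b$, supported in $[\tau/8,7\tau/8]$, such that
\begin{equation}\label{eq:lin}
\partial_sz_j=\Delta z_j+b\cdot\nabla\bar\phi_j,\qquad z_j(\tau)=0\qquad(1\le j\le N),
\end{equation}
and such that every space-time derivative of order $h$ obeys
\begin{equation}\label{eq:cost}
\sup_s\|\partial^hb(s)\|_\W\le C_h\tau^{-h-2N}\|z(0)\|_\W .
\end{equation}
By summing Fourier series and taking real parts, it suffices to treat $z_l(0)=e^{\ii p\cdot x}$, with the other components zero.

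Suppose that $|\alpha_l|\ge c$. Choose $l_*\in\{l,-l\}$ with $l_*p_1\le0$, and put $q=p-l_*\mathbf e_1$. Then $|q_1|\ge1$. We look for
\[
b=\omega(s)\,e^{-|q|^2s}e^{\ii q\cdot x}\,\mathbf e_1 .
\]
This field does not act on the modes in $x_2$, and
\[
b\cdot\nabla\bar\phi_j=\frac{j\alpha_j}2\,\omega(s)\,e^{-(|q|^2+j^2)s}\sum_\pm e^{\ii(q\pm j\mathbf e_1)\cdot x}.
\]
Set $\mu_j=2jq_1$ for $j\in I=\{\pm1,\dots,\pm N\}$. By Duhamel's formula, \eqref{eq:lin} holds if $\int e^{\mu_js}\omega\,ds$ equals $-2/(l\alpha_l)$ for $j=l_*$ and vanishes for the other $j\in I$. Integration by parts shows that these conditions are met by
\[
\omega=-\frac2{l\alpha_l}\prod_{j\in I\setminus\{l_*\}}\frac{-\partial_s-\mu_j}{\mu_{l_*}-\mu_j}\ \Big[\frac2\tau\,\chi(s/\tau)\,e^{-\mu_{l_*}s}\Big].
\]
The denominators $\mu_{l_*}-\mu_j$ have modulus at least $2$. On the support of $\omega$ we have $e^{-|q|^2s-\mu_{l_*}s}\le Ce^{-|q|^2\tau/16}$. Hence a derivative of $b$ of order $h$ is bounded by
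\[
C_h(\tau^{-1}+|q|^2)^{h+2N}e^{-|q|^2\tau/16}\le C_h'\tau^{-h-2N},
\]
which is \eqref{eq:cost}. If instead $|\beta_l|\ge c$, the same argument applies in the direction $\mathbf e_2$, with $q=p-l_*\kappa\mathbf e_2$ and $\mu_j=2j\kappa q_2$.

\emph{Step 2: the quadratic error.} Put $y=\phi-\bar\phi$, and use the drift of Step~1 with $z(0)=y(0)$. The equation for $y$ is that of \eqref{eq:lin} with the additional term $b\cdot\nabla y$. Let
\[
B=\sup_s\|b\|_\W\le C\tau^{-2N}\|y(0)\|_\W,\qquad Y=\int_0^\tau\|\nabla y\|_\W\,ds .
\]
Duhamel's formula and \eqref{eq:wiener} give $Y\le C(\|y(0)\|_\W+B+BY)$. Since $z(\tau)=0$, they also give $\|y(\tau)\|_\W\le BY$. Thus there is $C_2$ such that
\[
\|y(\tau)\|_\W\le C_2\tau^{-4N}\|y(0)\|_\W^2\qquad\text{whenever }C_2\tau^{-4N}\|y(0)\|_\W\le1 .
\]

\emph{Step 3: iteration.} Apply Step~2 on consecutive intervals of lengths $\tau_j=2^{-j-2}$, $j\ge0$, which fill $[0,1/2)$. Let $\eta_j$ be the error at the start of the $j$-th interval, and put $\gamma_j=2^{4N}C_2\tau_j^{-4N}\eta_j$. For small $\eta_*$ we have $\gamma_0\le1/2$, and then $\gamma_{j+1}\le\gamma_j^2$ for all $j$. By \eqref{eq:cost}, the drift is bounded by $C\gamma_0\le C\eta$, and each of its derivatives tends to zero as $s\uparrow1/2$. It therefore extends smoothly by zero. By continuity $y(1/2)=0$, and hence $y(1)=0$.
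\end{proof}

Chaining many small corrections raises the frequency at the rate allowed by \eqref{eq:dir}, up to a constant.

\begin{lemma}\label{lem:cascade}
There is $C_3\ge4$ with the following property. Let $A\ge C_3$, let $k_0\ge C_3$ be an integer, and let $K_0\ge k_0$. Then there are an integer $K\ge K_0$, an index $i\in\{1,2\}$, and a control of speed at most $A$ that carries $Z^1_{k_0}$ onto $Z^i_K$ under \eqref{eq:adj}. Its duration is at most
\[
C_3\big(k_0^{-2}+A^{-2}\log(2K_0)\big).
\]
\end{lemma}

\begin{proof}
Let $c_0\le1$ be small, and let $k,a$ be integers with $1\le a\le c_0k$. Put $k'=k+a$, $J=\lceil k/a\rceil$ and $\vartheta_j=j\pi/(2J)$, and set
\[
\psi_l^j=\cos\vartheta_j\,\sin(lkx_1)+\sin\vartheta_j\,\sin(lk'x_2),\qquad0\le j\le J .
\]
For $j<J$, let $(\alpha_l,\beta_l)$ be the unit vector in the direction of
\[
\big(\cos\vartheta_{j+1},\ e^{l^2((k'/k)^2-1)}\sin\vartheta_{j+1}\big).
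\]
In the notation of Lemma~\ref{lem:local}, $\bar\phi_l(k^{-2})$ is then a nonzero multiple of $\psi_l^{j+1}$, and $\|\psi^j-\bar\phi(0)\|_\W\le Ca/k\le\eta_*$. So a control of speed at most $Ca$ and duration $k^{-2}$ carries $\spn_l\psi_l^j$ onto $\spn_l\psi_l^{j+1}$. The $J$ controls together carry $Z^1_k$ onto $Z^2_{k+a}$, with speed at most $C_4a$ and in time at most $2/(ka)$. The roles of $x_1$ and $x_2$ can be exchanged.

Starting from $k_0$, repeat this step with $a=\min\{\lfloor c_0k\rfloor,a_*\}$, where $a_*=\lfloor A/C_4\rfloor$. For large $C_3$ we have $a\ge1$. Stop at the first frequency $K\ge K_0$, so that $K\le2K_0$.

A step with $a=\lfloor c_0k\rfloor$ lasts at most $4/(c_0k^2)$ and multiplies $k$ by at least $1+c_0/2$. These steps take total time at most $Ck_0^{-2}$. A step with $a=a_*$ lasts at most
\[
\frac2{ka_*}\le\frac4{a_*^2}\log\frac{k+a_*}k .
\]
These steps take total time at most $4a_*^{-2}\log K$.
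\end{proof}

It remains to enter one of the spaces $Z^1_{k_0}$. No bound on the speed is needed here, because this part of the drift will not depend on the family. The approximation by diffeomorphisms below is in the spirit of \cite{BG}.

\begin{lemma}\label{lem:start}
Let $Y\subset C^\infty(\T^d)$ be a space of dimension $N+1$ that contains the constants, and let $k_0^{-2}\le\tau/4$. Some control of duration $\tau$ carries $Y$ onto $\R1\oplus Z^1_{k_0}$ under \eqref{eq:adj}.
\end{lemma}

\begin{proof}
Let $1,\phi_1,\dots,\phi_N$ be an orthonormal basis of $Y$, and put $g_l=\sin(lk_0x_1)$ and $\sigma=\tau/4$. For a fixed small $\delta>0$,
\[
P(x,y)=1+\delta\sum_lg_l(x)\phi_l(y)
\]
is a probability density in $y$, and $\int P(x,y)\phi_l(y)\,dy=\delta g_l(x)$.

Divide $\T^d$ into $J^d$ equal cubes $B$ with centers $x_B$. Draw independent points $y_B$ with densities $P(x_B,\cdot)$; they are almost surely distinct. Put $F_l=\sum_B\phi_l(y_B)\mathbf 1_B$. Every Fourier coefficient of $F_l-\delta g_l$ has mean $O(J^{-1})$ and variance $O(J^{-d})$, uniformly in the frequency. For large $J$ we can therefore choose distinct $y_B$ that make all the norms $\|e^{\sigma\Delta}(F_l-\delta g_l)\|_\W$ arbitrarily small.

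By (T3), there is a diffeomorphism $f_2$, isotopic to the identity, with $f_2(x_B)=y_B$. A flow supported inside the cubes gives a diffeomorphism $f_1$ that sends all but an arbitrarily small part of each cube arbitrarily close to its center. With $f=f_2\circ f_1$, the functions $\phi_l\circ f$ are then arbitrarily close to $F_l$ in $L^1$.

Let $(f^u)_{0\le u\le1}$ be an isotopy from the identity to $f$ that is constant near its endpoints. The functions $\phi_l\circ f^u$ solve $\partial_u\psi=X\cdot\nabla\psi$, with $X=(Df^u)^{-1}\partial_uf^u$. Use the drift $\nu^{-1}X(s/\nu,x)$ on $[0,\nu]$. By the maximum principle, the solution of \eqref{eq:adj} that starts at $\phi_l$ differs at time $\nu$ from $\phi_l\circ f$ by at most $\nu\sup_{u,x}|\Delta(\phi_l\circ f^u)|$.

Choose $\nu\le\tau/4$ small, and then use zero drift for time $\sigma$. Since $e^{\sigma\Delta}$ is bounded from $L^1$ to the Wiener algebra, the $l$-th solution is now arbitrarily close to $\delta e^{-l^2k_0^2\sigma}g_l$ in the Wiener norm. Divide it by the constant $\delta e^{-l^2k_0^2\sigma}$ and apply Lemma~\ref{lem:local} with $k=k'=k_0$, $\alpha_l=1$ and $\beta_l=0$. Zero drift for the remaining time preserves $Z^1_{k_0}$.
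\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\tau\le1$. Put $\tau_1=\tau/12$, and fix an integer $k_0\ge C_3$ with $C_3k_0^{-2}\le\tau_1$. Let $E=Cm^8\tau_1^{-2}$, where $C\ge2$ is the constant of Lemma~\ref{lem:lower}, and let $K_0=\max\{E,K_1,k_0\}$.

\emph{The backward part.} Let $\mathcal J$ be the span of the distributions $\partial^\alpha\delta_0$ with $|\alpha|\le n$. It has dimension $N$. Evolve $\mathcal J\oplus\R1$ by \eqref{eq:adj} with zero drift for time $\tau_1$. The heat semigroup is injective, so we obtain a space $Y$ of smooth functions of dimension $N+1$.

Apply Lemma~\ref{lem:start} to $Y$ with duration $\tau_1$. This control depends only on $d$, $n$ and $\tau$, and we take $A_0$ larger than its speed and than $C_3$. Then apply Lemma~\ref{lem:cascade}. Altogether we obtain a control $b$, of speed at most $A$ and duration
\[
s_*\le3\tau_1+C_3A^{-2}\log(2K_0),
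\]
whose solution operator $\mathcal P$ maps $\mathcal J\oplus\R1$ onto $\R1\oplus Z^i_K$, for some $i$ and some $K\ge K_0$.

\emph{The forward part.} Evolve $\rho_1,\dots,\rho_m$ with zero drift for time $\tau_1$. They now span a space of smooth functions of dimension at most $m$. Apply Lemma~\ref{lem:lower} with duration $\tau_1$, and then Lemma~\ref{lem:orth} with the $K$ and $i$ just found. This defines $v$ up to a time $t_1\le3\tau_1$, at which every $\rho_j^v(t_1)$ is orthogonal to $Z^i_K$.

\emph{Joining the parts.} Put $t_*=t_1+s_*$. Set $v(t)=b(t_*-t)$ on $[t_1,t_*]$ and $v=0$ afterwards. Since $\log(2K_0)\le8\log m+C_\tau$,
\[
t_*\le T/2+8C_3A^{-2}\log m+C_3C_\tau A^{-2}.
\]
Take $c=1/(32C_3)$, and increase $A_0$ so that the last term is less than $\tau/4$. Then $t_*<T$. The drift $v$ belongs to $\mathcal V_A$ and vanishes near $t_*$.

As $Z^i_K$ has codimension one in $\R1\oplus Z^i_K$, the set of $\lambda\in\mathcal J$ with $\mathcal P\lambda\in Z^i_K$ has codimension at most one in $\mathcal J$. For each such $\lambda$, the duality \eqref{eq:adj} gives
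\[
\lambda\big(\rho_j^v(t_*)\big)=\big\langle\rho_j^v(t_1),\mathcal P\lambda\big\rangle=0,\qquad1\le j\le m .
\]
Hence the Taylor polynomials of degree $n$ of the $\rho_j^v(t_*)$ at $0$ span a space of dimension at most one. Since $\rho_m^v(t_*,0)>0$, there are constants $c_j$ such that $\rho_j^v(t_*,x)-c_j\rho_m^v(t_*,x)=O(|x|^{n+1})$. Dividing by $\rho_m^v$ completes the proof.
\end{proof}

\subsection{Proof of the Upper Bound}

In this subsection $A\ge1$, $v\in\mathcal V_A$, and constants depend only on $d$. We need gradient estimates that involve no derivatives of $v$. They are available for the quotients
\[
U_{t,t'}f=\frac{S_{t,t'}f}{S_{t,t'}1}.
\]

\begin{lemma}\label{lem:short}
Let $q=2d+4$. If $\zeta>0$ is small enough and $0<s=t-t'\le(\zeta/A)^q$, then for smooth $f$,
\[
\|U_{t,t'}f-f\|_{C^1}\le C\zeta\|f\|_{C^3},\qquad\|U_{t,t'}f\|_{C^1}\le Cs^{-1-d/4}\|f\|_{H^{-1}} .
\]
\end{lemma}

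\begin{proof}
Take $t'=0$, and note that $s\le\zeta$ and $A\sqrt s\le\zeta$. We use Duhamel's formula for \eqref{eq:FP} with the bound $\|e^{t\Delta}\dv F\|_{L^a}\le Ct^{-1/2}\|F\|_{L^a}$, valid for $1\le a\le\infty$. For small $\zeta$ the drift term can be absorbed. This shows first that $\sigma(t)=S_{t,0}1$ lies in $[1/2,2]$ for $t\le s$.

It also shows that $S_{t,0}$ satisfies the heat semigroup bounds from $L^a$ to $L^{a'}$ whenever $0\le1/a-1/a'\le1/d$. In the same way, the adjoint evolution maps $L^2$ to $H^1$ with norm at most $Ct^{-1/2}$. Composing the dual of the last bound with at most $d$ of the former gives
\begin{equation}\label{eq:smooth}
\|S_{s/2,0}f\|_{L^\infty}\le Cs^{-1/2-d/4}\|f\|_{H^{-1}} .
\end{equation}

The quotient $u(t)=U_{t,0}f$ solves
\[
\partial_tu=\Delta u+h\cdot\nabla u,\qquad h=2\nabla\sigma/\sigma-v .
\]
By (T2) applied to $\sigma-1$, we have $\|h\|_{L^q((0,s)\times\T^d)}\le CAs^{1/q}\le C\zeta$. For $\kappa\in\{0,1/2\}$ let $M_\kappa=\sup_{t\le s}t^\kappa\|\nabla u(t)\|_{L^\infty}$. We have $\|e^{t\Delta}g\|_{C^1}\le Ct^{-1/2-d/(2q)}\|g\|_{L^q}$ for $t\le1$, and $q>d+2$. H\"older's inequality in time therefore gives
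\[
\|u(t)-e^{t\Delta}f\|_{C^1}\le C\zeta M_\kappa\,t^{-\kappa}.
\]
With $\kappa=0$ this yields $M_0\le2\|\nabla f\|_{L^\infty}$, and then the first assertion. With $\kappa=1/2$ it yields $M_{1/2}\le C\|f\|_{L^\infty}$. Finally, write
\[
U_{s,0}f=\frac{U_{s,s/2}(S_{s/2,0}f)}{U_{s,s/2}(S_{s/2,0}1)} .
\]
By the maximum principle, the denominator lies in $[1/2,2]$ and the numerator is bounded by $\|S_{s/2,0}f\|_{L^\infty}$. The bound on $M_{1/2}$, applied on $[s/2,s]$, controls their gradients. The second assertion now follows from \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $L\ge1$ to be chosen, take the densities $1+\frac12\cos(p\cdot x)$ and $1+\frac12\sin(p\cdot x)$, with one $p$ from each pair $\pm p\in\mathbb Z^d$ such that $0<|p|\le L$. Add $\rho_m=1$. These $m\le(2L+1)^d$ densities span the trigonometric polynomials with frequencies $|p|\le L$.

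Let $s_0=(\zeta/A)^q$. Suppose that the quotient map fails to be an embedding at some time $t\le T$, and put $t'=\max\{0,t-s_0\}$. The quotient map is also formed by the quotients of the functions $g_j=U_{t,t'}\rho_j^v(t')$. It is either not injective or not an immersion. Accordingly, all the $g_j$ are annihilated by one functional of the form
\[
\lambda(g)=\alpha g(x)+\beta\,\frac{g(y)-g(x)}{\operatorname{dist}(x,y)}\qquad\text{or}\qquad\lambda(g)=\alpha g(x)+\beta\,\xi\cdot\nabla g(x),
\]
where $x\ne y$, $|\xi|=1$ and $|\alpha|+|\beta|=1$.

We have $|\lambda(g)|\le\|g\|_{C^1}$. Moreover $|\lambda(f)|\ge c$ for some $f\in\{1,\cos x_i,\sin x_i:1\le i\le d\}$. This is because $\lambda(1)=\alpha$ and $x\mapsto(\cos x_i,\sin x_i)_i$ is a bi-Lipschitz embedding. Fix $\zeta$ so small that Lemma~\ref{lem:short} gives $|\lambda(U_{t,t'}f)|\ge c/2$ for this $f$. If $t'=0$, this is already a contradiction, since $f$ lies in the span of the family.

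Otherwise $t-t'=s_0$. Define the smooth function $\phi$ by $\langle\phi,g\rangle=\lambda(U_{t,t'}g)$. Then $\|\phi\|\ge c/2$, and Lemma~\ref{lem:short} gives $\|\phi\|_{H^1}\le Cs_0^{-1-d/4}$. Hence $\Lambda(\phi)\le CA^C$. Also $\phi\perp\rho_j^v(t')$ for all $j$.

Evolve $\phi$ by the adjoint equation from time $t'$ back to time $0$. By \eqref{eq:adj} and \eqref{eq:dir}, we obtain a nonzero function $\phi_0$, orthogonal to every $\rho_j$, with
\[
\Lambda(\phi_0)\le CA^Ce^{A^2T/2}.
\]
Orthogonality forces $\Lambda(\phi_0)>L^2$. Choosing $L^2=CA^Ce^{A^2T/2}$ gives a contradiction, so (E) holds. The bound on $m$ follows.
\end{proof}

\subsection{Proofs of the Proposition and the Corollaries}

For $z=w-v$, the differences $\delta_j=\rho_j^w-\rho_j^v$ satisfy
\begin{equation}\label{eq:diff}
\partial_t\delta_j-\eps\Delta\delta_j+\dv(w\delta_j)=-\dv(\rho_j^vz),\qquad\delta_j(0)=0 .
\end{equation}

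\begin{proof}[Proof of Proposition~\ref{prop:basic}]
\textit{(i)} We use the identity on which \cite{BY} is based,
\[
z\cdot\nabla\log\frac{\rho_j^v}{\rho_m^v}=\frac{\dv(\rho_j^vz)}{\rho_j^v}-\frac{\dv(\rho_m^vz)}{\rho_m^v}.
\]
If the quotient map is an immersion at every time, compactness of $Q$ gives $|z|\le C_v\sum_j|\dv(\rho_j^vz)|$. Then \eqref{eq:diff} gives \eqref{eq:lip}. Since $\|z\|_{L^\infty}\le\|z\|_{L^\infty}^\theta$ when $\|z\|_{L^\infty}\le1$, property (S) follows.

\textit{(ii)} By \cite[Theorem~3.1]{BY}, the open dense set $\boldsymbol D$ contains a smooth family of size $2d+2$. Its quotient map at time $t$ is the initial one composed with the inverse flow of $v$.

\textit{(iii)} Take a family that satisfies (E) at $v$, as given by Theorem~\ref{thm:upper}, and let $F(t,x)$ be its quotient map. The triples $(t,x,\xi)$ with $|\xi|=1$ form a manifold of dimension $2d$. For each of them, the condition $P\,d_xF(t,x)\xi=0$ has codimension $2d+1$ among matrices $P\in\R^{(2d+1)\times(m-1)}$. By Sard's theorem, for almost every $P$ the map $PF(t,\cdot)$ is an immersion for all $t$. Choose such a $P$ with positive entries, and scale its rows to have sum one. The $2d+1$ mixtures $\sum_jP_{ij}\rho_j$, together with $\rho_m$, have quotient map $PF$. The proof of (i) applies to them.
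\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The middle inequality is Proposition~\ref{prop:basic}(i). The last one follows from Theorem~\ref{thm:upper}, since $A^2T/\eps\ge\tau(A/\eps)^2$ allows the polynomial factor to be absorbed for large $A_0$.

For the first, let $R=2r+2$, and choose an integer $h$ with $h\theta>R+d+1$. Apply Theorem~\ref{thm:lower} with $n=2h$ to any family of size at most $\exp(cA^2T/\eps)$. Put $u_j=\rho_j^v/\rho_m^v$ and $c_j=u_j(t_*,0)$. Near time $t_*$, the function $\rho_j^v-c_j\rho_m^v$ solves the heat equation. Its spatial derivatives of order at most $2h$ vanish at $(t_*,0)$, and hence so do its space-time derivatives of order at most $h$. The latter is then also true of $u_j-c_j$.

Fix a nonzero $G\in C_c^\infty(\R\times\R^d;\R^d)$ with $\dv_xG=0$, which exists because $d\ge2$. For small $\ell>0$, let $w=v+z$ with
\[
z(t,x)=\frac{\ell^R}{\rho_m^v(t,x)}\,G\Big(\frac{t-t_*}\ell,\frac x\ell\Big).
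\]
As $\ell\to0$, the field $z$ is bounded in $C^R$ and tends to zero in $C^r$, while $\|z\|_{L^1}\ge c_v\ell^{R+d+1}$. On the other hand,
\[
\dv(\rho_j^vz)=\ell^R\,G\Big(\frac{t-t_*}\ell,\frac x\ell\Big)\cdot\nabla u_j=O(\ell^h)\qquad\text{in }C^R(Q).
\]
This source vanishes near $t=0$, so Schauder estimates for \eqref{eq:diff} give $\|\delta_j\|_{C^r}=O(\ell^h)$. Property (S) would imply $\ell^{R+d+1}=O(\ell^{h\theta})$, which is false.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
If $\eps T\ge1$, then Corollary~\ref{cor:law} gives $\log m\ge cA^2T/\eps$, which proves (i). For (ii), divide $[0,T]$ into $\lceil A^2T/\eps\rceil$ intervals of length at most $\eps/A^2$. At the start of each one, release the family that Theorem~\ref{thm:upper} provides for it. Then apply Proposition~\ref{prop:basic}(i) on each interval.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

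Without diffusion, one family of $2d+2$ densities stably recovers every time-dependent vector field. With diffusion, the corresponding number on the flat torus is $\exp(\Theta(A^2T/\eps))$ for large speeds $A$. The same law governs the embedding condition of \cite{BY}, Lipschitz stability, and every fixed H\"older estimate. No change of method can therefore give a stability guarantee for this class with a count that depends only on the dimension.

The lower bound concerns stability, and we do not claim that bare uniqueness requires exponentially many densities. Our drifts depend on time, and their derivatives are not bounded in terms of $A$. The count may be much smaller for autonomous drifts or for classes bounded in $C^1$. It would also be of interest to find the best constant in the exponent, to treat the regime $\eps T\to0$, and to extend Lemma~\ref{lem:cascade} to curved manifolds.

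\end{document}
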